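\documentclass[11pt,a4paper]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\HH}{\mathbb H}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\W}{\mathbb W}
\newcommand{\X}{\mathbb X}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
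\numberwithin{equation}{section}

\begin{document}

\title{\bf The State Laws of Open-Loop Drift Controls\\ with a Compact Control Set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.} For a Brownian motion whose drift is controlled within a compact set $A$, we determine which laws on path space are produced exactly by open-loop controls. They are the mixtures of the laws of strong solutions of $A$-valued feedback equations. In particular they form a convex set, and an initial randomization produces no new law. The set contains every law whose drift stays, path by path, in a compact subset of the interior of the convex hull of $A$. For $A=\{0,1\}$ it also contains the law of Tsirelson's equation. For $A=[0,1]$, it contains the laws of all drifts of Tsirelson type that stay at distance at least $\eps_k$ from the boundary on the $k$-th time interval if and only if $\sum_k\eps_k=\infty$.

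\section{Introduction}

Let $A\subset\R^d$ be a nonempty compact set and $B$ a $d$-dimensional Brownian motion. We study the controlled stochastic differential equation (SDE)
\begin{equation}\label{X}
X_t=\int_0^t\alpha_s\,ds+B_t,\qquad \alpha_t\in A,\quad t\in[0,T].
\end{equation}
As in Yong--Zhang \cite{YZ}, the control $\alpha$ is called {\it open-loop} if it is adapted to $B$, and {\it closed-loop} if it is adapted to $X$. For $A=[0,1]$, those authors use Tsirelson's equation \cite{Ts} to build a payoff $g(B,X)$ with open-loop value $0$ and closed-loop value $1$ \cite[Example 3.2]{YZ}. They also show that closed-loop controls bring no advantage when the payoff is a bounded measurable function of $X$ alone \cite[Proposition 4.3]{YZ}.

The second result compares suprema of linear functionals of the law of $X$. It does not compare the laws themselves, which is what matters when the law is constrained or enters the payoff in a general way. This leads to the question:
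\begin{equation}\label{question}
\text{which laws of the path $X$ are produced exactly by $A$-valued open-loop controls?}
\end{equation}
For instance, can an open-loop control in the example of \cite{YZ} reproduce the law of the optimal closed-loop state?

For closed-loop controls the answer is classical. By Girsanov's theorem, every bounded feedback $\beta$ determines a unique law $\nu^\beta$ through
\begin{equation}\label{feedback}
dX_t=\beta(t,X)\,dt+dB_t,\qquad X_0=0.
\end{equation}
For convex $A$, the densities obtained from $A$-valued feedbacks form a closed convex subset of $L^1$, see Duncan--Varaiya \cite{DV}.

The closest work on open-loop controls concerns adapted shifts of Wiener space, with no control constraint. Feyel--\"Ust\"unel--Zakai \cite[Theorem 3.3]{FUZ} prove that the laws of such shifts are dense in total variation among the absolutely continuous laws, and point out the lack of a characterization. \"Ust\"unel \cite{Us} gives criteria for a given shift to have a given law and to be invertible. Cont--Lim \cite{CL} describe the bicausal maps between laws of SDEs; for a shift as in \eqref{X}, bicausality forces $\alpha=\beta(\cdot,X)$, so that \eqref{feedback} must have a strong solution. In a related direction, Prokaj--R\'asonyi--Schachermayer \cite{PRS} and Prokaj--Schachermayer \cite{PS} construct signs $H$ such that $\int H\,(dB+dt)$ is a Brownian motion in its own filtration. In \cite{PS} the sign is adapted to $B$, whereas an open-loop control would have to be adapted to the martingale part $\int H\,dB$.

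Our main result, Theorem \ref{thm-main}, answers \eqref{question} for every compact $A$:
\begin{quote}
{\it The open-loop laws are exactly the mixtures of those $\nu^\beta$ for which $\beta$ is $A$-valued and \eqref{feedback} has a strong solution.}
\end{quote}
The difficulty in forming a mixture is that an open-loop controller has no coin to toss at time $0$. It has to extract one from $B$, and the coin must remain invisible in $X$. Approximation in total variation is not enough, because the set of open-loop laws need not be closed.

We then use the characterization to decide particular laws. If almost every path of $\beta$ stays in a compact subset of the interior of $\conv A$, then $\nu^\beta$ is an open-loop law, whether or not \eqref{feedback} has a strong solution (Theorem \ref{thm-interior}). Tsirelson's law is produced by a $\{0,1\}$-valued open-loop control (Theorem \ref{thm-block}). Near the boundary, however, the constraint creates an obstruction. Consider drifts which, like Tsirelson's, are determined on each of a sequence of intervals accumulating at $0$ by the increments of $X$ on the preceding one. Let $A=[0,1]$ and require $\eps_k\le\beta\le1-\eps_k$ on the $k$-th interval. Then all these drifts give open-loop laws if and only if $\sum_k\eps_k=\infty$ (Theorem \ref{thm-block} and Example \ref{eg}).

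Several tools are borrowed. Finding a map as a generic element of a space of couplings is the Baire category method of Burton--Rothstein \cite{BR} in ergodic theory. Our resampling is a version of the concatenation of Brunick--Shreve \cite{BS}. The coin is extracted by the argument of the leftover hash lemma \cite{ILL}, and Lemma \ref{lem-quantile} extends the median rule of \cite{PRS}.

In \S\ref{sect-form} we set up the problem. The characterization is proved in \S\ref{sect-main}, and interior drifts are treated in \S\ref{sect-interior}. The threshold is established in \S\ref{sect-threshold}, and \S\ref{sect-disc} collects some consequences.

\section{The Problem Formulation}\label{sect-form}

Let $\X$ be the space of continuous paths $[0,T]\to\R^d$ starting at $0$, with the uniform norm and the Wiener measure $\W$. Let $\HH:=L^2([0,T];\R^d)$, with norm $\|\cdot\|$. Filtrations are augmented, and controls which agree $dt\times d\PP$-a.e.\ are identified. Laws carry the topology of weak convergence. The letter $C$ denotes positive constants depending only on $A$ and $T$.

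\begin{definition}
(i) A {\it weak solution} of \eqref{X} is a filtered probability space $(\Omega,\cF,\F,\PP)$ with an $\F$-Brownian motion $B$, an $A$-valued $\F$-progressive process $\alpha$, and $X$ given by \eqref{X}. Its {\it state law} is the law of $X$ on $\X$.

(ii) The control is {\it open-loop} if it is $\F^B$-progressive, and {\it closed-loop} if it is $\F^X$-progressive. The corresponding sets of state laws are $\cL^o(A)$ and $\cL^c(A)$. The set of state laws of controls which are both open-loop and closed-loop is $\cL^s(A)$.

(iii) A {\it seed} is an $\cF_0$-measurable random variable, uniform on $[0,1]$. We write $U=(U_1,U_2,\dots)$ for a sequence of independent seeds, and $U^N:=(U_1,\dots,U_N)$. The control is {\it randomized} if it is progressive for $\sigma(U)\vee\F^B$.

(iv) A {\it mixture} of laws in a set $\cL$ is a law $\int_0^1\nu_u\,du$, where $u\mapsto\nu_u$ is Borel and $\nu_u\in\cL$ for a.e.\ $u$.
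\end{definition}

A {\it fresh} seed is one that is independent of everything used so far. Note that $\cL^c(A)$ consists of the $\nu^\beta$ with $\beta$ progressive and $A$-valued, and $\cL^s(A)$ consists of those for which \eqref{feedback} has a strong solution. By the innovation theorem, the state law of any weak solution is $\nu^\beta$, where
\begin{equation}\label{innovation}
\beta(t,X)=\E[\alpha_t\mid\cF^X_t],\qquad dt\times d\PP\text{-a.e.}
\end{equation}
The law $\nu^\beta$ is equivalent to $\W$ and determines $\beta$ up to a $dt\times d\W$-null set.

We shall often fix $X$ and vary the measure. Let $X$ be an $\F$-Brownian motion under $\Q$. For a bounded progressive $a$, set
\[
Z^a_t:=\exp\Big(\int_0^ta_s\cdot dX_s-\frac12\int_0^t|a_s|^2ds\Big),\qquad \PP^a:=Z^a_T\,\Q,
\]
\[
L^a_t:=\E^\Q[Z^a_T\mid\cF^X_t],\qquad \hat a_t:=\E^{a}[a_t\mid\cF^X_t],
\]
where $\E^a$ is the expectation under $\PP^a$. If $a$ is $A$-valued, then $\PP^a$ and $B:=X-\int_0^\cdot a_s\,ds$ give a weak solution with state law $L^a_T\W=\nu^{\hat a}$. Every weak solution arises in this way.

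\begin{lemma}\label{lem-stable}
Let $a^n,a$ be $A$-valued and progressive, with $a^n\to a$ in $L^2(dt\times d\Q)$. Then the $\PP^{a^n}$-law of $(U,X,a^n)$ converges to the $\PP^a$-law of $(U,X,a)$, and
\[
\sup_t\big|L^{a^n}_t/L^a_t-1\big|\to0,\qquad \esssup_t\big|\hat a^n_t-\E^a[a^n_t\mid\cF^X_t]\big|\to0\qquad\text{in probability}.
\]
In particular, $\hat a^n\to\hat a$ in $dt\times d\W$-measure.
\end{lemma}

\begin{proof}
We have $Z^{a^n}_T\to Z^a_T$ in probability, hence in $L^1(\Q)$. This gives the first claim. By Bayes' formula, both displayed quantities are at most
\[
C\sup_t\ \E^\Q\big[|Z^{a^n}_T-Z^a_T|\ \big|\ \cF^X_t\big]\big/L^a_t.
\]
This tends to $0$ in probability by Doob's inequality, since $\inf_tL^a_t>0$.
\end{proof}

Regard $\alpha$ as an $\HH$-valued random variable. For $Y$ with values in a Polish space, set
\begin{equation}\label{Delta}
\Delta(\alpha\,|\,Y):=\E\big\|\alpha-\E[\alpha\mid Y]\big\|^2=\inf_F\E\|\alpha-F(Y)\|^2,
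\end{equation}
where $F$ runs over the bounded continuous $\HH$-valued maps. The second expression shows that $\Delta$ is upper semicontinuous in the law of $(Y,\alpha)$.

If $\Delta(\alpha\,|\,U,B)=0$, then $\alpha$ is randomized. Indeed, the increments of $B$ after $t$ are independent of $\cF_t$, so
\[
\alpha1_{[0,t]}=\E[\alpha1_{[0,t]}\mid U,B]=\E[\alpha1_{[0,t]}\mid U,B_{[0,t]}].
\]
Likewise $\alpha$ is open-loop if $\Delta(\alpha\,|\,B)=0$. The same argument under $\Q$ shows that $\alpha$ is closed-loop if $\Delta(\alpha\,|\,X)=0$.

\begin{lemma}\label{lem-Baire}
Let $\cK$ be a nonempty set of laws of $(U,X,\alpha)$ for weak solutions with a fixed state law $\nu$. Let $D$ be a sum of some of $\Delta(\alpha\,|\,B)$, $\Delta(\alpha\,|\,U,B)$ and $\Delta(\alpha\,|\,U,X)$. Assume that every element of $\cK$ is a limit of elements of $\cK$ along which $D\to0$. Then the closure of $\cK$ contains the law of a weak solution with state law $\nu$ and $D=0$. For $D=\Delta(\alpha\,|\,B)$, the same holds with laws of $(X,\alpha)$.
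\end{lemma}

\begin{proof}
The path $B$ is a continuous function of $(X,\alpha)$. The laws of $U$, $X$ and $B$ are preserved in weak limits. So are the constraint $\alpha\in A$ and the independence of $B_{t+\cdot}-B_t$ from $(U,X_{[0,t]},\alpha1_{[0,t]})$. Hence the closure of $\cK$ is a Polish space of laws of weak solutions with state law $\nu$. In this space each set $\{D<1/n\}$ is open and dense, and Baire's theorem applies.
\end{proof}

Since $[0,1]^{\mathbb N}$ has the product topology, it suffices to check the assumption for the laws of $(U^N,X,\alpha)$, for every large $N$. The seeds $U_i$ with $i>N$ are then available as fresh seeds.

\section{The Characterization}\label{sect-main}

A randomized control can be written as a progressive Borel function $a_t(\omega)$ of $\omega=(u,w)$. Here $u$ stands for the seeds and $w\in\X$ for the Brownian path. Let $\PP^0$ be the law of $\omega$, and put $X^0(\omega):=w+\int_0^\cdot a_t(\omega)\,dt$. Given a Brownian motion $B$ and a time $s$, write
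\[
(u,w)\otimes_sB:=\big(u,\ w_{\cdot\wedge s}+B_{\cdot\vee s}-B_s\big).
\]

The following operation replaces the past of the noise by a fictitious one which leads to the same state. Fix $h=T/n$, $s_i:=ih$ and $J_i:=[s_i,s_{i+1})$. For $0\le i<n$, let $G_i$ be a Borel function of $(u,w_{\cdot\wedge s_i})$ which determines $X^0_{[0,s_i]}$. Start with $\omega^{-1}$ of law $\PP^0$, and call its path component $B$. At step $i$, use a fresh seed to draw $\eta^i$ from the conditional $\PP^0$-law of $(u,w_{\cdot\wedge s_i})$ given $G_i=G_i(\omega^{i-1})$. Then set
\begin{equation}\label{resample}
\omega^i:=\eta^i\otimes_{s_i}B,\qquad \tilde\alpha_t:=a_t(\omega^i)\ \text{ for }t\in J_i,\qquad \tilde X:=B+\int_0^\cdot\tilde\alpha_t\,dt.
\end{equation}

\begin{lemma}\label{lem-resample}
Each $\omega^i$ has law $\PP^0$. Almost surely $G_i(\omega^i)=G_i(\omega^{i-1})$ and $\tilde X=X^0(\omega^i)$ on $[0,s_{i+1}]$. Thus $\tilde\alpha$ is a randomized control with the same state law as $a$, and $(\tilde X_{[0,t]},\tilde\alpha_t)$ has the $\PP^0$-law of $(X^0_{[0,t]},a_t)$ for each $t<T$.
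\end{lemma}

\begin{proof}
We argue by induction. If $\omega^{i-1}$ has law $\PP^0$, then $\eta^i$ has the $\PP^0$-law of $(u,w_{\cdot\wedge s_i})$ and the prescribed value of $G_i$. It is independent of the increments of $B$ after $s_i$, so $\omega^i$ has law $\PP^0$. On $[0,s_i]$ we get $X^0(\omega^i)=X^0(\omega^{i-1})=\tilde X$. On $J_i$, the processes $X^0(\omega^i)$ and $\tilde X$ have the same increments by \eqref{resample}.
\end{proof}

\begin{theorem}\label{thm-main}
Let $A$ be compact. For a probability $\nu$ on $\X$, the following are equivalent:

{\rm(i)} $\nu\in\cL^o(A)$;

{\rm(ii)} $\nu$ is a mixture of laws in $\cL^s(A)$;

{\rm(iii)} $\nu$ is a mixture of laws in $\cL^o(A)$;

{\rm(iv)} $\nu$ is the state law of an $A$-valued randomized control.
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii). Let $\cK$ be the set of laws of $(U,X,\alpha)$ for randomized controls which have state law $\nu$ and use finitely many seeds. It is nonempty by (i). Take such a control $a$, with $u=U^N$ for a large $N$, and fix $\eps>0$. Choose a grid and a bounded adapted step process $\bar a=\sum_i\bar a_i1_{J_i}$ with $\E^0\|a-\bar a\|^2\le\eps$. Apply \eqref{resample} with
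\[
G_i:=\big(u,\ X^0_{[0,s_i]},\ \bar a_0,\dots,\bar a_{i-1}\big),
\]
and put $\omega:=\omega^{n-1}$.

By Lemma \ref{lem-resample}, $\bar a_i(\omega)=\bar a_i(\omega^i)$. This variable is a function of $\eta^i$, hence of $U$, $\tilde X_{[0,s_i]}$ and the $\bar a_j(\omega)$ with $j<i$. By induction, $\bar a(\omega)$ is a function of $(U,\tilde X)$. Therefore
\[
\Delta(\tilde\alpha\,|\,U,\tilde X)\le\E\|\tilde\alpha-\bar a(\omega)\|^2=\sum_i\E\int_{J_i}|a_t(\omega^i)-\bar a_i(\omega^i)|^2dt\le\eps.
\]
Moreover $\E\|\tilde\alpha-a(\omega)\|^2\le4\eps$, and $(U^N,\tilde X,a(\omega))$ has the law we started from.

So Lemma \ref{lem-Baire} applies with $D=\Delta(\alpha\,|\,U,B)+\Delta(\alpha\,|\,U,X)$. Condition the resulting solution on $U$. Almost every conditional law is a weak solution with $\Delta(\alpha\,|\,B)=\Delta(\alpha\,|\,X)=0$, so its state law belongs to $\cL^s(A)$. This proves (ii).

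\smallskip
(ii)$\Rightarrow$(iii) is clear.

\smallskip
(iii)$\Rightarrow$(iv). The open-loop controls form a closed subset of $L^2(dt\times d\W)$, on which the state law depends continuously. If $\nu=\int_0^1\nu_u\,du$, measurable selection gives a Borel family of open-loop controls having state law $\nu_u$ for a.e.\ $u$. A jointly measurable version of this family is a randomized control with state law $\nu$.

\smallskip
(iv)$\Rightarrow$(i). Let $\cK$ be the set of laws of $(X,\alpha)$ for randomized controls with state law $\nu=\nu^\beta$. Fix such a control $a$; we may assume that it uses a single seed $u\in[0,1]$. By Lemma \ref{lem-Baire}, it suffices to approximate it within $\cK$ by controls $\alpha^*$ with $\Delta(\alpha^*\,|\,B)\to0$.

{\it Step 1. The time at which the seed starts to matter.} Define functions of the state path by
\[
v_t:=\E^0\big[|a_t-\beta_t|^2\ \big|\ \cF^X_t\big],\qquad \tau:=\inf\Big\{t:\int_0^tv_r\,dr>0\Big\}\wedge T.
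\]
Then $a=\beta$ a.e.\ on $[0,\tau]$. Consider any randomized control which equals $\beta(\cdot,X)$ on $[0,\tau]$. We claim that
\begin{equation}\label{early}
(\tau,X_{\cdot\wedge\tau})\ \text{ is a function of }B.
\end{equation}
Under $\Q$, the seeds $U$ are independent of $X$, and the density of $\PP$ on $\cF_\tau$ is the function $Z^\beta_\tau$ of $X$. So $U$ is independent of $\cF^X_\tau$ under $\PP$. The path $B_{\cdot\wedge\tau}$ is $\cF^X_\tau$-measurable, and given $\cF_\tau$ the rest of $B$ is a Brownian motion. Hence $(\tau,X_{\cdot\wedge\tau},B)$ is independent of $U$. As it is also a function of $(U,B)$, \eqref{early} follows.

Fix $s>0$ and a mesh $h\le s$. Let $\rho$ be the first grid point not smaller than $(\tau+s)\wedge T$. It is an $\F^X$-stopping time, and $0\le\rho-\tau\le2s$. Hence $\E^\Q|Z^a_\rho-Z^\beta_\tau|\le C\sqrt s$. It follows that the conditional $\PP^0$-law of $u$ given $\cF^X_\rho$ is at mean total variation distance at most $C\sqrt s$ from the uniform law. Its quantile function $\Psi(X_{\cdot\wedge\rho},\cdot)$ therefore satisfies
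\begin{equation}\label{quantile}
\E^\nu\sup_{0<z<1}|\Psi(X_{\cdot\wedge\rho},z)-z|\le C\sqrt s.
\end{equation}

{\it Step 2. Noise which the state does not reveal.} Let $(\tilde\alpha,\tilde X)$ be given by \eqref{resample} with $G_i:=X^0_{[0,s_i]}$. From now on $\tau$ and $\rho$ are evaluated at $\tilde X$. Put
\[
\cG:=\cF^{\tilde X}_\rho,\qquad E:=\{\tau<T\}\in\cG,\qquad Y:=B_{\cdot\wedge\rho}.
\]
By Lemma \ref{lem-resample}, $\tilde\alpha=\beta(\cdot,\tilde X)$ on $[0,\tau]$. So \eqref{early} shows that $1_E$, $Y$ and $\tilde\alpha1_{E^c}$ are functions of $B$. Let $Y'$ be a conditionally independent copy of $Y$ given $\cG$. We claim that, for fixed $s$,
\begin{equation}\label{collision}
\delta_h:=\PP(\{Y=Y'\}\cap E)\to0\qquad\text{as }h\to0.
\end{equation}

Given $(\tilde X,\tilde\alpha)$ on $[0,s_i)$, the variable $\omega^i$ has law $\PP^0(\,\cdot\mid X^0_{[0,s_i]}=\tilde X_{[0,s_i]})$. Multiplying these kernels shows that, given $\tilde X$, the pieces $\tilde\alpha1_{J_i}$ are independent. The $i$-th piece has the conditional $\PP^0$-law of $a1_{J_i}$ given $\cF^X_{s_{i+1}}$. For $t\in J_i$, let $v^h_t$ be the trace of the conditional $\PP^0$-covariance of $a_t$ given $\cF^X_{s_{i+1}}$. The squared distance between two conditionally independent copies of the $i$-th piece is at most $Ch$, and its conditional mean is $2\int_{J_i}v^h_t\,dt$. So they differ with conditional probability at least $(Ch)^{-1}\int_{J_i}v^h_t\,dt$.

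Given $\cG$, the path $Y$ determines all the pieces before $\rho$. Thus
\[
\PP(Y=Y'\mid\cG)\le\exp\Big(-\frac1{Ch}\int_0^{(\tau+s)\wedge T}v^h_t\,dt\Big).
\]
The filtration $\F^X$ is right-continuous, because $\nu$ is equivalent to $\W$. Hence $v^h\to v$ in $L^1(dt\times d\nu)$. Since $\int_0^{(\tau+s)\wedge T}v_t\,dt>0$ on $E$, we obtain \eqref{collision}.

{\it Step 3. Extracting a coin.} Fix an integer $M$. Choose a finite Borel partition of $\X$ so fine that the event ``$E$ holds and $Y,Y'$ lie in the same cell'' has probability at most $\delta_h+h$. Let $f:\X\to\{0,\dots,M-1\}$ be constant on cells. Then
\[
\sum_j\Big(\PP(f(Y)=j\mid\cG)-\frac1M\Big)^2=\PP\big(f(Y)=f(Y')\mid\cG\big)-\frac1M.
\]
The average of the right side over all such $f$ is at most the conditional probability that $Y,Y'$ lie in the same cell. We may therefore fix $f$ so that the integral of the left side over $E$ is at most $\delta_h+h$.

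Using a fresh seed, couple $f(Y)$ maximally with the uniform law, conditionally on $\cG$. This gives an $\cF_\rho$-measurable $\kappa$, uniform on $\{0,\dots,M-1\}$ and independent of $\cG$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{coin}
\PP(\{\kappa\ne f(Y)\}\cap E)\le\sqrt{M(\delta_h+h)}.
\end{equation}
With another fresh seed $\zeta$, the variable $\xi:=(\kappa+\zeta)/M$ is uniform on $[0,1]$ and independent of $\cG$.

{\it Step 4. Restarting with the coin as seed.} Put $u^*:=\Psi(\tilde X_{\cdot\wedge\rho},\xi)$. With a fresh seed, draw $w^*$ from the conditional $\PP^0$-law of $w_{\cdot\wedge\rho}$ given $(u,X^0_{\cdot\wedge\rho})=(u^*,\tilde X_{\cdot\wedge\rho})$. Define
\[
\omega^*:=(u^*,w^*)\otimes_\rho B,\qquad \alpha^*:=\tilde\alpha1_{[0,\rho)}+a(\omega^*)1_{[\rho,T]}.
\]
The triple $(\tilde X_{\cdot\wedge\rho},u^*,w^*)$ is $\cF_\rho$-measurable and has the $\PP^0$-law of $(X^0_{\cdot\wedge\rho},u,w_{\cdot\wedge\rho})$. By the strong Markov property, $\omega^*$ has law $\PP^0$. The randomized control $\alpha^*$ has state $X^0(\omega^*)$, so its state law is $\nu$. It differs from $a(\omega^*)$ only on $[\tau,\rho]$. Consequently $\|\alpha^*-a(\omega^*)\|^2\le Cs$, and the path component of $\omega^*$ is uniformly within $Cs$ of $B$.

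Now let $s\to0$ and $M\to\infty$, with $h=h(s,M)$ so small that the right side of \eqref{coin} tends to $0$. The joint law of $\alpha^*$ and its state converges to that of $a$ and $X^0$. By \eqref{quantile} and \eqref{coin}, the distance between $\omega^*$ and $(f(Y)/M,B)$ tends to $0$ in probability on $E$. For a bounded continuous $F$, the variable
\[
F\big(f(Y)/M,B\big)1_E+\tilde\alpha1_{E^c}
\]
is a function of $B$. Since $\alpha^*=\tilde\alpha$ on $E^c$ and the law of $\omega^*$ is fixed, we get
\[
\limsup\Delta(\alpha^*\,|\,B)\le\E^0\|a-F\|^2.
\]
The right side can be made arbitrarily small, and the proof is complete.
\end{proof}

\begin{remark}
The construction in (iv)$\Rightarrow$(i) preserves the measure $dt\,\PP((X_{\cdot\wedge t},\alpha_t)\in\cdot\,)$, which depends continuously on the law of $(X,\alpha)$. We may include this condition in the definition of $\cK$. The open-loop control can thus be chosen to match, in addition, every bounded measurable running payoff $\E\int_0^Tf(t,X_{\cdot\wedge t},\alpha_t)\,dt$ of the randomized one.
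\end{remark}

\section{Drifts Away from the Boundary}\label{sect-interior}

We now work on $\X\times[0,1]^{\mathbb N}$, with coordinates $(X,U)$ and with $\Q$ the product of $\W$ and Lebesgue measure. The filtration is $\sigma(U)\vee\F^X$. For a bounded feedback $\beta$, write $L:=Z^\beta$ and $W:=X-\int_0^\cdot\beta_t\,dt$. The next lemma produces a control with state law $\nu^\beta$ by tracking the conditional rank $V$ of a seed.

\begin{lemma}\label{lem-quantile}
Let $q_t(z)$, $z\in[0,1]$, be bounded, $\R^d$-valued and $\F^X$-progressive, jointly measurably in $z$. Assume that each $q_t$ is a step function with $\int_0^1q_t(z)\,dz=\beta_t$. For a seed $u$, let
\begin{equation}\label{V}
dV_t=\sigma_t(V_t)\cdot dW_t,\quad V_0=u,\qquad\text{where}\quad\sigma_t(z):=\int_0^z(q_t(y)-\beta_t)\,dy.
\end{equation}
Then $a_t:=q_t(V_t)$ satisfies $\int_0^1Z^a_T\,du=L_T$ a.s.
\end{lemma}

\begin{proof}
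Work under $\nu^\beta\otimes du$, for which $W$ is a Brownian motion. The coefficient $\sigma_t$ is uniformly Lipschitz and vanishes at $0$ and $1$. So \eqref{V} has a unique solution $V_t(u)$, which is nondecreasing in $u$, with $V_t(0)=0$ and $V_t(1)=1$.

For $u$ in a dyadic interval $[u',u'')$ of length $2^{-n}$, put $M^n_t:=2^n(V_t(u'')-V_t(u'))$. This is the stochastic exponential of $\int g^n\cdot dW$, where $g^n_t$ is the mean of $q_t-\beta_t$ over $[V_t(u'),V_t(u'')]$. Thus $M^n_t$ and $1/M^n_t$ are bounded in $L^2$. For fixed $t$ and $X$, the sequence $(M^n_t)_n$ is a dyadic martingale in $u$. Hence $V_t(\cdot)$ is a.s.\ absolutely continuous, with derivative $M_t:=\lim_nM^n_t>0$.

In particular, $V_t(u)$ is a continuity point of $q_t$ for all but finitely many $u$. So $g^n\to a-\beta$ a.e., and $M_T$ is the stochastic exponential of $\int(a-\beta)\cdot dW$ at time $T$. That is, $M_T=Z^a_T/L_T$. Finally, $\int_0^1M_T\,du=V_T(1)-V_T(0)=1$.
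\end{proof}

If $\beta$ takes values in $\conv A$, then Carath\'eodory's theorem and measurable selection provide an $A$-valued $q$. So $\nu^\beta$ is always the state law of a weak solution of \eqref{X}. This control need not be randomized, since $q$ depends on $X$.

\begin{theorem}\label{thm-interior}
Let $A$ be compact and $\beta$ a feedback with values in $\conv A$. Assume that $m_t:=\dist(\beta_t,\R^d\setminus\conv A)$ satisfies
\begin{equation}\label{margin}
\essinf_{0\le t\le T}m_t>0,\qquad\W\text{-a.s.}
\end{equation}
Then $\nu^\beta\in\cL^o(A)$.
\end{theorem}

\begin{proof}
Fix an $A$-valued $q$ as above. Let $\cK$ be the set of laws of $(U,X,\alpha)$ for all weak solutions with state law $\nu:=\nu^\beta$; it is nonempty by Lemma \ref{lem-quantile}. We verify the assumption of Lemma \ref{lem-Baire} for $D=\Delta(\alpha\,|\,U,B)$. This gives a randomized control with state law $\nu$, and Theorem \ref{thm-main} then concludes.

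Fix a solution in $\cK$ and an integer $N$, and let $\pi$ be its law of $(U^N,X,\alpha)$. For a control $a$, let $\pi^a$ be the $\PP^a$-law of $(U^N,X,a)$ and $D(a)$ the corresponding value of $D$. Let $d_{BL}$ be the bounded Lipschitz distance.

{\it Step 1. Step controls.} On the space of the given solution, approximate $\alpha$ in $L^2(dt\times d\Q)$ by $A$-valued adapted step processes. Each of these can be reproduced on $\X\times[0,1]^{\mathbb N}$ with the same joint $\Q$-law with $(U^N,X)$. To do so, draw its successive values with fresh seeds from their conditional laws given $U^N$, the past of $X$ and the earlier values. We keep infinitely many seeds in reserve.

Call the resulting controls $a^n$. Solving interval by interval expresses $a^n$ as a function of $(U,B)$, so $D(a^n)=0$. By Lemma \ref{lem-stable}, $\pi^{a^n}\to\pi$, $\sup_t|L^{a^n}_t/L_t-1|\to0$ in probability, and $\hat a^n\to\beta$ in measure.

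{\it Step 2. Making the error uniformly small in time.} We mix many controls whose large errors occur on disjoint sets. Fix an integer $K\ge2$ and set $G_n:=\{|\hat a^n-\beta|>1/K\}$. Its $dt\times d\W$-measure $|G_n|$ tends to $0$. For a fresh seed $\zeta$ and an $\F^X$-progressive set $H$, put
\[
a^{n,H}:=a^n1_{H^c}+q(\zeta)1_H,\qquad\text{so that}\qquad \E^{a^n}[a^{n,H}_t\mid\cF^X_t]=\hat a^n_t1_{H^c}+\beta_t1_H.
\]
Apply Lemma \ref{lem-stable} and the upper semicontinuity of $D$ as $|H|\to0$. For each large $n$ we find $\eps_n>0$ with the following property. If $|H|\le\eps_n$, then $b:=a^{n,H}$ satisfies
\begin{equation}\label{near}
d_{BL}(\pi^b,\pi)\le1/K,\qquad D(b)\le1/K,
\end{equation}
and, outside an event of $\W$-probability at most $K^{-2}$,
\begin{equation}\label{error}
\sup_t|L^b_t/L_t-1|\le1/K,\qquad|\hat b_t-\beta_t|\le2/K+C1_{G_n\setminus H}\quad\text{for a.e. }t.
\end{equation}

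Choose large $n_1,\dots,n_K$ successively, with $|G_{n_i}|\le\min_{j<i}\eps_{n_j}/K$. Put $H_j:=\bigcup_{i>j}G_{n_i}$ and $b^j:=a^{n_j,H_j}$. Each $b^j$ satisfies \eqref{near} and \eqref{error}, and the sets $G_{n_j}\setminus H_j$ are disjoint.

Let $c:=b^J$, where $J$ is drawn uniformly from $\{1,\dots,K\}$ with a fresh seed. Then $c$ satisfies \eqref{near}, and
\[
L^c=\frac1K\sum_jL^{b^j},\qquad\hat c=\sum_j\frac{L^{b^j}}{KL^c}\,\hat b^j.
\]
When \eqref{error} holds for all $j$, the weights in the last sum are at most $3/K$. So outside an event of $\W$-probability at most $1/K$,
\begin{equation}\label{uniform}
\sup_t|L^c_t/L_t-1|\le1/K,\qquad\esssup_t|\hat c_t-\beta_t|\le C/K.
\end{equation}

{\it Step 3. Restoring the state law.} Fix $\eta\in(0,1)$ and define the $\F^X$-stopping time
\[
\tau:=\inf\Big\{t:\ |L^c_t/L_t-1|\ge\frac\eta2\ \text{ or }\ \int_0^t1_{\{|\hat c_r-\beta_r|>\eta m_r/2\}}\,dr>0\Big\}\wedge T.
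\]
By \eqref{margin} and \eqref{uniform}, $\nu(\tau<T)\to0$ as $K\to\infty$. Set
\[
R_t:=\frac{L^c_{t\wedge\tau}}{L_{t\wedge\tau}},\qquad S_t:=\frac{1-(1-\eta)R_t}\eta,\qquad\gamma_t:=-\frac{(1-\eta)R_t}{\eta S_t}(\hat c_t-\beta_t)1_{\{t<\tau\}}.
\]
Then $\frac12\le S\le\frac32$ and $(1-\eta)R\le1$. Hence $|\gamma|\le m$, and $\beta+\gamma$ takes values in $\conv A$. Since $dR=R(\hat c-\beta)\cdot dW$ before $\tau$, we have $dS=S\gamma\cdot dW$. Therefore $\nu^{\beta+\gamma}=S_T\nu$.

Let $c'$ agree with $c$ before $\tau$. After $\tau$, let it be the control of Lemma \ref{lem-quantile} for $\beta1_{[0,\tau)}+q1_{[\tau,T]}$, with a fresh seed. Integrating $Z^{c'}_T$ over the seeds gives $L^c_\tau L_T/L_\tau$, so $c'$ has state law $R_T\nu$. Let $c''$ be an $A$-valued control with state law $\nu^{\beta+\gamma}$, again from Lemma \ref{lem-quantile}. With one more fresh seed, let $c^*$ equal $c'$ with probability $1-\eta$ and $c''$ with probability $\eta$. Its state law is
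\[
\big((1-\eta)R_T+\eta S_T\big)\nu=\nu.
\]

Consider the joint law of the state, the control and the seeds used in Steps 1 and 2. Passing from $c$ to $c^*$ changes it in total variation by at most $\eta+\PP^c(\tau<T)\le\eta+2\nu(\tau<T)$. By \eqref{Delta} and \eqref{near},
\[
\limsup_{K\to\infty}\big[d_{BL}(\pi^{c^*},\pi)+D(c^*)\big]\le C\eta.
\]
Since $\eta$ is arbitrary, the assumption of Lemma \ref{lem-Baire} holds.
\end{proof}

\begin{remark}
The set $A$ need not be convex. Taking $A=\{-1,1\}$ and $\beta=0$, we obtain an $\F^B$-progressive sign $\alpha$ such that $B+\int_0^\cdot\alpha_t\,dt$ has the law of a Brownian motion.
\end{remark}

\section{A Threshold and a Counterexample}\label{sect-threshold}

Let $d=1$. As in \cite{Ts,YZ}, fix $T=t_0>t_{-1}>\cdots$ with $t_k\downarrow0$ as $k\to-\infty$, and let $\theta$ denote the fractional part. For $k\le-1$, put $I_k:=[t_k,t_{k+1})$ and $\ell_k:=t_{k+1}-t_k$. We say that a $[0,1]$-valued feedback $\beta$ is of {\it Tsirelson type} if, on each $I_k$, it is a Borel function of $t$ and of the increments of $X$ on $[t_{k-1},t_k]$. The prototype is
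\[
\mu(t,X):=\theta\Big(\frac{X_{t_k}-X_{t_{k-1}}}{t_k-t_{k-1}}\Big),\qquad t\in I_k,
\]
for which \eqref{feedback} has no strong solution \cite{Ts}. We also fix numbers $\eps_k\in[0,\frac12]$.

\begin{theorem}\label{thm-block}
{\rm(i)} Assume $\sum_k\eps_k=\infty$. If $\beta$ is of Tsirelson type and $\beta\ge\eps_k$ on $I_k$ for all $k$, then $\nu^\beta\in\cL^o(\{0,1\})$.

{\rm(ii)} $\nu^\mu\in\cL^o(\{0,1\})$.
\end{theorem}

\begin{proof}
Let $\beta$ be of Tsirelson type, and index the seeds by $k\le-1$. On each $I_k$, use Lemma \ref{lem-quantile} with $q_t(z):=1_{\{z<\beta_t\}}$, restarting from $V_{t_k}=U_k$. This defines a control $\alpha_t=1_{\{V_t<\beta_t\}}$. The lemma, applied with $q\equiv\beta$ off one interval at a time, gives $\E^\Q[Z^\alpha_T/Z^\alpha_{t_k}\mid X]=L_T/L_{t_k}$. Letting $k\to-\infty$ shows that $\alpha$ has state law $\nu^\beta$. By Theorem \ref{thm-main}, it suffices to prove $\Delta(\alpha\,|\,U,B)=0$.

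Under $\PP^\alpha$ we have, on $I_k$,
\begin{equation}\label{Vblock}
dV_t=(V_t\wedge\beta_t-V_t\beta_t)\big[dB_t+(1_{\{V_t<\beta_t\}}-\beta_t)\,dt\big],\qquad V_{t_k}=U_k.
\end{equation}
Given $\cF_{t_k}$, the function $\beta$ on $I_k$ is deterministic. The scalar SDE \eqref{Vblock} is then unique in law by Girsanov's theorem. Its diffusion coefficient is Lipschitz, so the difference of two solutions has no local time at $0$. These two properties imply pathwise uniqueness \cite[Chapter IX, \S3]{RY}. Both coefficients are bounded by $V_t$ in absolute value, so we also have
\begin{equation}\label{Vmove}
\E\Big[\sup_{t\in I_k}|V_t-U_k|^2\ \Big|\ U\Big]\le CU_k^2\ell_k.
\end{equation}

Let $(X',\alpha')$ be a conditionally independent copy of $(X,\alpha)$ given $(U,B)$, and put $\beta':=\beta(\cdot,X')$. As in the Yamada--Watanabe theorem, $B$ is a Brownian motion for the joint filtration. We must show that $\alpha=\alpha'$.

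On the event that $\beta=\beta'$ on $I_k$, pathwise uniqueness gives $\alpha=\alpha'$ on $I_k$. The two states then have the same increments there, so $\beta=\beta'$ on $I_{k+1}$. By induction, $\alpha=\alpha'$ on $[t_k,T]$. It remains to show that, almost surely, $\beta=\beta'$ on $I_k$ for infinitely many $k$.

(i) By the Borel--Cantelli lemma, $0<U_k<\eps_k/2$ for infinitely many $k$. For such $k$, \eqref{Vmove} shows that $V<\eps_k$ on $I_k$ with conditional probability at least $1-C\ell_k$ given $U$. The same holds for the copy. So $\alpha=\alpha'=1$ on $I_k$, and hence $\beta=\beta'$ on $I_{k+1}$, with conditional probability tending to $1$ along these $k$.

(ii) Here $\beta=\mu$ is constant on $I_k$. Its value is independent of $U_k$, because $Z^\alpha_{t_k}$ does not involve $U_k$. By \eqref{Vmove}, for every $\delta>0$,
\[
\PP^\alpha(\alpha\text{ is not constant on }I_k)\le2\delta+C\ell_k/\delta^2.
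\]
Thus, with probability tending to $1$ as $k\to-\infty$, each of $\alpha,\alpha'$ is identically $0$ or identically $1$ on $I_k$. Since $\theta$ has period $1$, both $\beta$ and $\beta'$ then equal $\theta((B_{t_{k+1}}-B_{t_k})/\ell_k)$ on $I_{k+1}$.
\end{proof}

Part (ii) settles the particular question raised after \eqref{question}. In the example of \cite{YZ}, some open-loop control has exactly the state law of the optimal closed-loop control, although their payoffs are $0$ and $1$.

The next example shows that the condition $\sum_k\eps_k=\infty$ in part (i) cannot be weakened. Its drift is built so that two different histories are unlikely to merge, however the controls are chosen. Obstructions of this kind, based on the failure of a coupling from the remote past, are familiar from the study of filtrations, see \cite{DFST}.

\begin{example}\label{eg}
Assume $\sum_k\eps_k<\infty$. Put $N_k:=2^{|k|}$, and cut the first half of $I_k$ into $n_k:=2^{N_k}$ equal cells, numbered from $0$. For $0\le j<N_k$, let $r_{k,j}:I_k\to\{0,1\}$ equal the $j$-th binary digit of the cell number on the first half, and $0$ on the second half. Then
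\begin{equation}\label{patterns}
\int_{I_k}|r_{k,i}-r_{k,j}|\,dt=\ell_k/4,\qquad i\ne j.
\end{equation}
Let $Y_{k,c}$ be the increment of $X$ over cell $c$, and $Y_k$ its increment over the second half of $I_k$. Fix an injection $\iota_k:\mathbb Z^{n_k}\to\{1,2,\dots\}$ and put $\delta_k:=\ell_k/(8n_k)$. Define
\[
S_k:=\iota_k\big((\lfloor Y_{k,c}/\delta_k\rfloor)_c\big),\qquad\xi_{k+1}:=\big\lfloor N_{k+1}\,\theta(\lambda_kS_kY_k)\big\rfloor,\qquad k\le-2,
\]
\[
\beta_t:=\eps_k+(1-2\eps_k)\,r_{k,\xi_k}(t),\qquad t\in I_k,\quad k\le-1.
\]
Then $\beta$ is of Tsirelson type, and $\eps_k\le\beta\le1-\eps_k$ on $I_k$. If the constants $\lambda_k$ are large enough, then $\nu^\beta\notin\cL^o([0,1])$.
\end{example}

\begin{proof}
We first choose $\lambda_k$. Consider two weak solutions with $[0,1]$-valued controls on a common filtered space, and mark the second with primes. We claim that for large $\lambda_k$, uniformly over such pairs,
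\begin{equation}\label{hash}
\begin{array}{ll}
\PP(S_k\ne S'_k,\ \xi_{k+1}=\xi'_{k+1})\le5/N_{k+1},&\text{if }dB=dB'\text{ on }I_k;\\[3pt]
\PP(\xi_{k+1}=\xi'_{k+1})\le5/N_{k+1},&\text{if }(B,B')\text{ is a planar Brownian motion on }I_k.
\end{array}
\end{equation}
Drop the indices. If $\xi=\xi'$, then $\lambda(SY-S'Y')$ is within $1/N$ of an integer. Take $\lambda$ so large that $h:=\lambda^{-3/2}<\ell_k/2$, and let $g,g'$ be the increments of $B,B'$ over $[t_{k+1}-h,t_{k+1}]$. Then
\[
\lambda(SY-S'Y')=\zeta+\lambda(Sg-S'g')+e,\qquad|e|\le\lambda^{-1/2}(S+S'),
\]
where $\zeta$, $S$ and $S'$ are $\cF_{t_{k+1}-h}$-measurable. The controls are bounded, so the laws of $S$ and $S'$ are uniformly tight. Hence $\PP(|e|>1/N)\to0$ uniformly as $\lambda\to\infty$.

Given $\cF_{t_{k+1}-h}$, the variable $\zeta+\lambda(Sg-S'g')$ is Gaussian. Its variance is at least $\lambda^2h=\lambda^{1/2}$, on $\{S\ne S'\}$ in the first case and always in the second. The conditional probability that it lies within $2/N$ of an integer is then at most $4/N+o(1)$. This proves \eqref{hash}.

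Suppose now that an open-loop control $\alpha=a(B)$ with values in $[0,1]$ has state law $\nu^\beta$. Since $r_{k,\xi_k}$ is $\{0,1\}$-valued and $\cF^X_{t_k}$-measurable, \eqref{innovation} gives $\E|\alpha_t-r_{k,\xi_k}(t)|=\eps_k$ for a.e.\ $t\in I_k$. Therefore
\[
\PP(E_k^c)\le16\eps_k,\qquad\text{where}\quad E_k:=\Big\{\int_{I_k}|\alpha_t-r_{k,\xi_k}(t)|\,dt\le\ell_k/16\Big\}.
\]

Fix $n\le-2$. Let $B'$ be a Brownian motion which is independent of $B$ on $[0,t_n]$ and has the increments of $B$ afterwards. Put $\alpha':=a(B')$. For $j\ge n$, on the event $E_j\cap E'_j\cap\{\xi_j\ne\xi'_j\}$, \eqref{patterns} yields
\[
\sum_c|Y_{j,c}-Y'_{j,c}|\ge\ell_j/4-2\ell_j/16=n_j\delta_j.
\]
So some cell has $|Y_{j,c}-Y'_{j,c}|\ge\delta_j$, and thus $S_j\ne S'_j$. Apply the second line of \eqref{hash} on $I_{n-1}$ and the first line on the later intervals. For $k>n$ this gives
\[
\PP(\xi_k=\xi'_k)\le\sum_{j\le k}\big(32\eps_j+5/N_j\big).
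\]
Fix $k$ so negative that the right side is less than $\frac12$. The bound then holds for all $n<k$.

On the other hand, $\xi_k$ is a function of $B$ with finitely many values. The $\sigma$-fields generated by the increments of $B$ after $t_n$ increase to $\sigma(B)$ as $n\to-\infty$. So, with probability tending to $1$, $\xi_k$ agrees with a function of these increments, and $\xi'_k$ agrees with the same function. Hence $\PP(\xi_k=\xi'_k)\to1$, which is a contradiction.
\end{proof}

\begin{remark}
Condition \eqref{margin} cannot be replaced by any deterministic margin which vanishes at time $0$, however slowly. Let $m:(0,T]\to(0,\frac12]$ satisfy $m(0+)=0$, and choose the $t_k$ so that $\eps_k:=\sup_{t\le t_{k+1}}m(t)$ is summable. Example \ref{eg} then gives a drift with $m(t)\le\beta_t\le1-m(t)$ and $\nu^\beta\notin\cL^o([0,1])$.
\end{remark}

\section{Some Further Discussions}\label{sect-disc}

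We return to the comparison between the two types of controls.

\begin{corollary}\label{cor}
{\rm(i)} For compact $A$, the set $\cL^o(A)$ is convex, and its extreme points belong to $\cL^s(A)$.

{\rm(ii)} $\cL^o([0,1])$ is a proper subset of $\cL^c([0,1])$, and it is dense there in total variation.

{\rm(iii)} Let $O\subset\R^d$ be open and convex, and admit the controls which take values in some compact subset of $O$. Then the admissible open-loop and closed-loop controls produce the same state laws. Hence the two values agree for every payoff that is a function of the state law.
\end{corollary}

\begin{proof}
(i) Convexity is contained in Theorem \ref{thm-main}. Write an extreme point as $\nu=\int_0^1\nu_u\,du$ with $\nu_u\in\cL^s(A)$. The average of $\nu_u$ over any set of positive measure lies in $\cL^o(A)$, so by extremality it equals $\nu$. Thus $\nu_u=\nu$ for a.e.\ $u$.

(ii) The inclusion follows from \eqref{innovation}, and it is strict by Example \ref{eg}. For density, apply Theorem \ref{thm-interior} to $\eps+(1-2\eps)\beta$ and let $\eps\downarrow0$.

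(iii) Every compact subset of $O$ lies in the interior of a compact convex $A\subset O$. One inclusion now follows from Theorem \ref{thm-interior}, and the other from \eqref{innovation}.
\end{proof}

\begin{remark}
By Theorem \ref{thm-main}, the law in Example \ref{eg} is not even a mixture of open-loop laws. Yet by Corollary \ref{cor}(ii), no bounded payoff $g(X)$ has a larger expectation under this law than the open-loop value. This is why the obstruction does not appear in \cite[Proposition 4.3]{YZ}.
\end{remark}

\begin{remark}
Our arguments use that the control acts only on the drift and that the noise is nondegenerate, and they give no formula for the open-loop control. We also leave open whether $\cL^o(A)=\cL^o(\conv A)$ for every compact $A$. By Theorem \ref{thm-interior}, a counterexample would have to violate \eqref{margin}.
\end{remark}

\end{document}
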